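\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{condition}{Condition}
\renewcommand{\thecondition}{H\arabic{condition}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\W}{\mathcal{W}_1}
\newcommand{\dd}{\mathsf{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inner}[1]{\langle #1\rangle}
\allowdisplaybreaks

\title{Algorithmic Stability of Heavy-Tailed SGD with Momentum:\\
A Short Proof and the Sharp Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic gradient descent with momentum and heavy-tailed noise is commonly
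modeled by a kinetic Langevin equation driven by an $\alpha$-stable process,
$1<\alpha<2$. The main theorem of Dang et al.\ (2025) asserts that, for smooth
dissipative losses, replacing one of $n$ data points moves the stationary law by
$O(1/n)$ in the $1$-Wasserstein distance. We show that this theorem is false as
stated, and we give a short proof of its sharp replacement. Under the same
assumptions the rate is $O(n^{-(\alpha-1)})$, and an explicit loss in dimension
four rules out every larger exponent. The same proof recovers the rate $O(1/n)$
when either the test functions or the data sensitivity of the gradient grow at
most like $\norm{\theta}^{\alpha-1}$. It absorbs the change of data into the jumps
of the noise. Apart from textbook facts on L\'evy processes, it relies only on
Harris' ergodic theorem.
\end{abstract}

\section{Introduction}

In supervised learning one looks for a parameter $\theta\in\R^d$ with small
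population risk $\E_{x\sim\mathcal D}f(\theta,x)$. Only a sample
$X_n=(x_1,\dots,x_n)\in\mathcal X^n$ from $\mathcal D$ is available, so one works
with the empirical risk
\[
\widehat F(\theta,X_n):=\frac1n\sum_{i=1}^n f(\theta,x_i).
\]
Here $\mathcal X$ is a subset of a normed space. Stochastic gradient descent (SGD)
with momentum and heavy-tailed noise is described in continuous time by the
stochastic differential equation (SDE)
\begin{equation}\label{eq:sde}
d\theta_t=v_t\,dt,\qquad
dv_t=-\gamma v_t\,dt-\beta\nabla\widehat F(\theta_t,X_n)\,dt+\zeta\,dL_t ,
\end{equation}
where $\gamma,\beta,\zeta>0$ and $L$ is a rotationally invariant $\alpha$-stable
process with $1<\alpha<2$.

The generalization error of an algorithm is controlled by its stability under a
change of one data point \citep{hardt}. For heavy-tailed SGD without momentum,
stability was studied by \citet{rajls} for least squares and by \citet{rajgen} for
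non-convex losses. \citet{lei} study momentum directly in discrete time, without a
noise model. \citet{dang} considered \eqref{eq:sde}. Let $\mu$ and $\hat\mu$ be its
invariant measures for two neighboring datasets $X_n$ and $\widehat X_n$. Their
main result (Theorem~3 there) states that, under
Conditions~\ref{H1}--\ref{H3} below,
\begin{equation}\label{eq:claim}
\W(\mu,\hat\mu)\le\widetilde C\rho,\qquad
\rho:=\frac1n\sum_{i=1}^n\norm{x_i-\hat x_i}.
\end{equation}
The constant $\widetilde C$ depends on the data only through the largest values of
$\norm{x}$ and $|f(0,x)|$ on each dataset. Their argument combines the coupling
theory of \citet{baowang}, a gradient estimate for the semigroup, and the Markov
approximation scheme of \citet{chenshaoxu}.

Our aim is a simpler proof of this stability theorem. We do not prove
\eqref{eq:claim} in the stated generality, because it is false there. Our
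contributions are the following.
\begin{itemize}
\item We give a short proof of a stability estimate under
Conditions~\ref{H1}--\ref{H3} (Theorem~\ref{thm:main}). It yields
$\W(\mu,\hat\mu)\le C\rho^{\alpha-1}$ with no further assumption. It also yields a
bound linear in $\rho$ for test functions of growth order $\alpha-1$, and
\eqref{eq:claim} itself when the data sensitivity of the gradient has growth order
$\alpha-1$ (Corollary~\ref{cor:stab}). The proof involves no non-local generator,
no specially designed transport cost, no Wasserstein contraction and no time grid.
\item For every $\alpha,\gamma,\beta,\zeta$ we construct a loss that satisfies
Conditions~\ref{H1}--\ref{H3} and violates \eqref{eq:claim}. The construction shows
that the exponent $\alpha-1$ cannot be improved (Theorem~\ref{thm:lower}). We also
identify the step of the earlier argument that fails (Remark~\ref{rem:gap}).
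\end{itemize}

Several ingredients come from earlier work. Steering one process towards another
and then paying for the control is the generalized coupling method, which goes back
to \citet{hairer}; \citet{kulik} use it for stability and sensitivity of delay
equations. The coordinate $v+\gamma\theta$ is that of \citet{egz}. The closest work
is \citet{baowang}, who shift jumps along this coordinate, building on
\citet{luowang}. They construct an exact coupling, whereas we apply the shift at
every jump of a Poisson clock and estimate the resulting change of law. We do so by
a telescoping sum, as in \citet{rudolf}, \citet{chenshaoxu} and \citet{dang}. Our
Lyapunov function is the classical one \citep{msh}. Exponential ergodicity of
\eqref{eq:sde} is known \citep{baowang,batisse}, and we include a short proof of
the form we need.

\section{Technical Background and Notations}\label{sec:background}

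\textbf{Distances.} For $z=(\theta,v)\in\R^{2d}$ let $V(z):=1+\norm z$, and write
$\mu(h):=\int h\,d\mu$. For $p\in(0,1]$ define
\[
\dd_p(\mu,\hat\mu):=\sup\bigl\{|\mu(h)-\hat\mu(h)| :
h\text{ is $1$-Lipschitz and }|h|\le V^p\bigr\}.
\]
Every $1$-Lipschitz $h$ satisfies $|h-h(0)|\le V$. Hence $\dd_1$ is the
$1$-Wasserstein distance $\W$, by Kantorovich duality.

\medskip\noindent
\textbf{Algorithmic stability.} Given a surrogate loss $\ell$, a randomized
algorithm $\mathcal A$ is $\eps$-uniformly stable if
$|\E\ell(\mathcal A(X_n),x)-\E\ell(\mathcal A(\widehat X_n),x)|\le\eps$ for every
$x\in\mathcal X$ and all datasets that differ in one point. For i.i.d.\ data, the
expected difference between its empirical and population $\ell$-risks is then at
most $\eps$ in absolute value \citep[Theorem~2.2]{hardt}.

\medskip\noindent
\textbf{Alpha-stable L\'evy processes.} The process $L$ satisfies
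$\E e^{\mathrm i\inner{u,L_t}}=e^{-t\norm u^\alpha}$ and has finite moments of every
order below $\alpha$. The L\'evy measure of $\zeta L$ has density
$c_0\norm\xi^{-d-\alpha}$, where $c_0=c_0(d,\alpha,\zeta)>0$. Suppose that a rate
$\Lambda>0$ and a probability density $\varphi$ satisfy
$\Lambda\varphi(\xi)\le c_0\norm\xi^{-d-\alpha}$. By the L\'evy--Khintchine formula
we may then realize the noise as
\begin{equation}\label{eq:split}
\zeta L_t=L'_t+\sum_{j:\,\tau_j\le t}\xi_j .
\end{equation}
Here $L'$ is a L\'evy process, $\tau_1<\tau_2<\cdots$ are the points of a Poisson
process of rate $\Lambda$, the $\xi_j$ are i.i.d.\ with density $\varphi$, and these
three objects are independent. Any rate $\Lambda$ is allowed if $\varphi$ is uniform
on a small enough ball centered at the origin.

\medskip\noindent
\textbf{Harris' theorem.} We use the following classical result.

\begin{theorem}[{\citealp[Theorems 1.2 and 1.3]{hm}}]\label{thm:harris}
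Let $P$ be a Markov kernel and let $W\ge1$ be a measurable function with
$PW\le W/2+b$. Suppose that there are $\eps>0$ and a probability measure $\pi$ such
that $P(z,\cdot)\ge\eps\pi$ whenever $W(z)\le5b$. Then $P$ has a unique invariant
probability measure $\mu$, and $|P^jh-\mu(h)|\le Ce^{-cj}W$ for all $j\ge0$ and all
measurable $h$ with $|h|\le W$. The constants $C,c>0$ depend only on $b$ and $\eps$.
\end{theorem}

\section{Assumptions and the Stability Bound}\label{sec:main}

\paragraph{Assumptions.} The three conditions are those of \citet{dang}.

\begin{condition}\label{H1}
For each $x\in\mathcal X$, the function $f(\cdot,x)$ is continuously
differentiable.
\end{condition}

\begin{condition}\label{H2}
For some constants $K_1,K_2$ and all $\theta,\hat\theta\in\R^d$,
$x,\hat x\in\mathcal X$,
\[
\norm{\nabla f(\theta,x)-\nabla f(\hat\theta,\hat x)}
\le K_1\norm{\theta-\hat\theta}
+K_2\norm{x-\hat x}\bigl(\norm\theta+\norm{\hat\theta}+1\bigr).
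\]
\end{condition}

\begin{condition}\label{H3}
For all $\theta\in\R^d$ and $x\in\mathcal X$,
\[
\inner{\theta,\nabla f(\theta,x)}\ge
\lambda_1\norm\theta^2+\lambda_2f(\theta,x)-\lambda_3,
\qquad f(\theta,x)\ge-\lambda_4\norm\theta^2-\lambda_5,
\]
where $\lambda_1>0$ and $\lambda_2,\dots,\lambda_5\ge0$ satisfy
$\lambda_2\lambda_4<\lambda_1$ and
$2\beta\lambda_4<\gamma^2/4+\gamma\sqrt{\beta(\lambda_1-\lambda_2\lambda_4)}$.
\end{condition}

We call $d,\alpha,\gamma,\beta,\zeta,K_1,\lambda_1,\dots,\lambda_5$ the
\emph{structural parameters}. They include neither $n$ nor the datasets.

\paragraph{Stability bound.} Let $Z_t=(\theta_t,v_t)$ and
$\hat Z_t=(\hat\theta_t,\hat v_t)$ solve \eqref{eq:sde} for $X_n$ and
$\widehat X_n$, respectively. For $q\in(0,1]$ we measure the change of data by
\[
\delta_q:=\sup_{\theta\in\R^d}
\frac{\norm{\nabla\widehat F(\theta,X_n)-\nabla\widehat F(\theta,\widehat X_n)}}
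{(1+\norm\theta)^q}.
\]

\begin{theorem}\label{thm:main}
Under Conditions~\ref{H1}--\ref{H3}, the two processes have unique invariant
probability measures $\mu$ and $\hat\mu$. If $p,q,\kappa\in(0,1]$ satisfy
$p+\kappa q\le\alpha$, then
\[
\dd_p(\mu,\hat\mu)\le C\,\delta_q^{\,\kappa},
\]
where $C$ depends only on $p,q,\kappa$ and the structural parameters. If
$Z_0=\hat Z_0=z$, the same bound holds for the laws of $Z_t$ and $\hat Z_t$,
uniformly in $t\ge0$, with $C$ depending also on $\norm z$.
\end{theorem}

All proofs are in the Appendix. The idea is as follows. At the times $\tau_j$ in
\eqref{eq:split} we give $Z$ an extra impulse that makes $v+\gamma\theta$ agree for
the two processes. If the rate $\Lambda$ is large, the steered process stays within
$O(\delta_q)$ of $\hat Z$ in mean at all times. Each impulse is added to a random
jump that has a density, so it changes the law only slightly in total variation.
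By ergodicity, this change is forgotten exponentially fast.

\begin{corollary}\label{cor:stab}
Under Conditions~\ref{H1}--\ref{H3}, the following hold with $C$ depending only on
the structural parameters.
\begin{enumerate}
\item[(i)] $\W(\mu,\hat\mu)\le C(K_2\rho)^{\alpha-1}$.
\item[(ii)] $\dd_{\alpha-1}(\mu,\hat\mu)\le CK_2\rho$.
\item[(iii)] $\W(\mu,\hat\mu)\le C\delta_{\alpha-1}$. In particular,
$\W(\mu,\hat\mu)\le CK_2\rho$ if Condition~\ref{H2} holds with its last factor
replaced by $(\norm\theta+\norm{\hat\theta}+1)^{\alpha-1}$.
\end{enumerate}
\end{corollary}

\paragraph{Generalization bound.} Consider the algorithm that returns the position
of a sample from the invariant measure.

\begin{corollary}\label{cor:gen}
Suppose that Conditions~\ref{H1}--\ref{H3} hold, that $\mathcal X$ has diameter at
most $D$, and that every $\ell(\cdot,x)$ is $L_\ell$-Lipschitz. Then the expected
generalization error is at most $CL_\ell(K_2D/n)^{\alpha-1}$. It is also at most
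\begin{enumerate}
\item[(a)] $CL_\ell K_2D/n$, if
$|\ell(\theta,x)-\ell(0,x)|\le L_\ell(1+\norm\theta)^{\alpha-1}$ for all $\theta,x$;
\item[(b)] $CL_\ell G/n$, if $f(\theta,x)=f_0(\theta)+f_1(\theta,x)$ with
$\norm{\nabla f_1(\theta,x)}\le G(1+\norm\theta)^{\alpha-1}$ for all $\theta,x$.
\end{enumerate}
\end{corollary}

Case (a) covers all bounded Lipschitz surrogates. Case (b) covers smooth Lipschitz
losses with weight decay.

\section{Comparison with the Linear Bound}\label{sec:lower}

Condition~\ref{H2} corresponds to $q=1$, for which Theorem~\ref{thm:main} requires
$\kappa\le\alpha-p$. The next result shows that this restriction is necessary.

\begin{theorem}\label{thm:lower}
Let $\alpha\in(1,2)$, $\gamma,\beta,\zeta>0$, $d\ge4$, $p\in(0,1]$ and
$\kappa>\alpha-p$. Take $\mathcal X=\{0,1\}$, $X_n=(0,\dots,0)$ and
$\widehat X_n=(1,0,\dots,0)$, so that $\rho=1/n$. There is a loss $f$, independent
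of $n$, that satisfies Conditions~\ref{H1}--\ref{H3} and $f(0,\cdot)=0$, and for
which
\[
\dd_p(\mu,\hat\mu)\ge n^{-\kappa}\qquad\text{for all sufficiently large }n.
\]
\end{theorem}

For these datasets the constant $\widetilde C$ in \eqref{eq:claim} does not depend
on $n$. The choice $p=1$, $\kappa=\alpha/2$ gives
$\W(\mu,\hat\mu)/\rho\ge n^{1-\alpha/2}\to\infty$, so \eqref{eq:claim} is false.
Moreover, neither the exponent in Corollary~\ref{cor:stab}(i) nor the growth order
in Corollary~\ref{cor:stab}(ii) can be increased.

The example works through a single jump of size roughly $n$, which has probability
roughly $n^{-\alpha}$. On its slow way back, the trajectory is first squeezed onto
a plane and later repelled from it. That far from the origin, the force due to one
data point exceeds the typical noise, so it decides the direction in which the
trajectory leaves the plane. A mass of roughly $n^{-\alpha}$ is thus moved by a
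distance of roughly $n$.

\begin{remark}\label{rem:gap}
Let $P_t$ and $\widehat P_t$ be the semigroups of $Z$ and $\hat Z$. The second
lemma in Appendix~A.3 of \citet{dang} attributes to
\citet[Corollary~1.4]{baowang} the inequality
\begin{equation}\label{eq:contraction}
\W\bigl(P_t(z,\cdot),P_t(z',\cdot)\bigr)\le C_*e^{-\lambda_*t}\norm{z-z'} .
\end{equation}
That corollary states only that $\W(P_t(z,\cdot),\mu)\le C(z)e^{-\lambda_*t}$. The
transport cost behind it is comparable to $(1\wedge\norm{z-z'})(V(z)+V(z'))$, which
is not bounded by a multiple of $\norm{z-z'}$.

Whenever \eqref{eq:contraction} holds, a linear bound follows in one line. Fix $t$
with $C_*e^{-\lambda_*t}\le1/2$. Then
\[
\W(\mu,\hat\mu)\le\W(\mu P_t,\hat\mu P_t)+\W(\hat\mu P_t,\hat\mu\widehat P_t)
\le\tfrac12\W(\mu,\hat\mu)+C_tK_2\rho\,\hat\mu(V).
\]
The last term comes from driving both equations by the same noise and applying
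Gr\"onwall's inequality, and $\mu(V),\hat\mu(V)\le C$ by Lemma~\ref{lem:mixing}. In
Theorem~\ref{thm:lower} the semigroup $P_t$ does not depend on $n$. Hence, for the
loss obtained with $p=1$ and $\kappa=\alpha/2$, \eqref{eq:contraction} fails for
every $C_*,\lambda_*>0$. This does not conflict with the results of
\citet{baowang}, or with contraction results proved under stronger assumptions on
the force, such as those of \citet{liu}.
\end{remark}

\section{Conclusion}

By moving a change of data from the drift into the jumps, we obtained a short proof
of algorithmic stability for heavy-tailed SGD with momentum. Under
Conditions~\ref{H1}--\ref{H3}, the best general exponent in the $1$-Wasserstein
distance is $\alpha-1$. The rate $1/n$ remains valid for bounded Lipschitz
surrogates and for regularized Lipschitz losses.

\medskip\noindent
\textbf{Limitations and future work.} We have not tracked how the constants depend
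on the dimension. The counterexample needs $d\ge4$, so we do not decide
\eqref{eq:claim} for $d\le3$. It gives a lower bound on stability, and not on the
expected generalization error. The discretization bounds of \citet{dang} also use
\eqref{eq:contraction}, and we leave their status open.

\begin{thebibliography}{99}

\bibitem[Bao and Wang(2022)]{baowang}
J.~Bao and J.~Wang. Coupling approach for exponential ergodicity of stochastic
Hamiltonian systems with L\'evy noises. \emph{Stochastic Process. Appl.}, 146,
2022. arXiv:2101.00624.

\bibitem[Batisse et~al.(2026)]{batisse}
T.~Batisse, A.~Guillin, B.~Nectoux, and L.~Wu. On some topological and spectral
properties of kinetic Langevin processes driven by L\'evy noises.
arXiv:2604.05598, 2026.

\bibitem[Chen et~al.(2023)]{chenshaoxu}
P.~Chen, Q.-M.~Shao, and L.~Xu. A probability approximation framework: Markov
process approach. \emph{Ann. Appl. Probab.}, 33, 2023.

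\bibitem[Dang et~al.(2025)]{dang}
T.~Dang, M.~Barsbey, A.~K.~M.~R.~Sonet, M.~G\"urb\"uzbalaban,
U.~\c{S}im\c{s}ekli, and L.~Zhu. Algorithmic stability of stochastic gradient
descent with momentum under heavy-tailed noise. arXiv:2502.00885, 2025.

\bibitem[Eberle et~al.(2019)]{egz}
A.~Eberle, A.~Guillin, and R.~Zimmer. Couplings and quantitative contraction rates
for Langevin dynamics. \emph{Ann. Probab.}, 47, 2019.

\bibitem[Hairer(2002)]{hairer}
M.~Hairer. Exponential mixing properties of stochastic PDEs through asymptotic
coupling. \emph{Probab. Theory Related Fields}, 124, 2002.

\bibitem[Hairer and Mattingly(2011)]{hm}
M.~Hairer and J.~C.~Mattingly. Yet another look at Harris' ergodic theorem for
Markov chains. In \emph{Seminar on Stochastic Analysis, Random Fields and
Applications VI}, 2011. arXiv:0810.2777.

\bibitem[Hardt et~al.(2016)]{hardt}
M.~Hardt, B.~Recht, and Y.~Singer. Train faster, generalize better: Stability of
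stochastic gradient descent. In \emph{ICML}, 2016.

\bibitem[Kulik and Scheutzow(2020)]{kulik}
A.~Kulik and M.~Scheutzow. Well-posedness, stability, and sensitivities for
stochastic delay equations: A generalized coupling approach. \emph{Ann. Probab.},
48, 2020. arXiv:1808.06050.

\bibitem[Lei et~al.(2026)]{lei}
Y.~Lei, Z.~Wang, and X.~Yuan. Stochastic gradient descent with momentum is
algorithmically stable. arXiv:2605.28517, 2026.

\bibitem[Liu et~al.(2024)]{liu}
Y.~Liu, J.~Wang, and M.-G.~Zhang. Exponential contractivity and propagation of
chaos for Langevin dynamics of McKean--Vlasov type with L\'evy noises.
arXiv:2402.11851, 2024.

\bibitem[Luo and Wang(2019)]{luowang}
D.~Luo and J.~Wang. Refined basic couplings and Wasserstein-type distances for SDEs
with L\'evy noises. \emph{Stochastic Process. Appl.}, 129, 2019. arXiv:1604.07206.

\bibitem[Mattingly et~al.(2002)]{msh}
J.~C.~Mattingly, A.~M.~Stuart, and D.~J.~Higham. Ergodicity for SDEs and
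approximations: Locally Lipschitz vector fields and degenerate noise.
\emph{Stochastic Process. Appl.}, 101, 2002.

\bibitem[Raj et~al.(2023a)]{rajls}
A.~Raj, M.~Barsbey, M.~G\"urb\"uzbalaban, L.~Zhu, and U.~\c{S}im\c{s}ekli.
Algorithmic stability of heavy-tailed stochastic gradient descent on least squares.
In \emph{ALT}, 2023.

\bibitem[Raj et~al.(2023b)]{rajgen}
A.~Raj, L.~Zhu, M.~G\"urb\"uzbalaban, and U.~\c{S}im\c{s}ekli. Algorithmic
stability of heavy-tailed SGD with general loss functions. In \emph{ICML}, 2023.

\bibitem[Rudolf and Schweizer(2018)]{rudolf}
D.~Rudolf and N.~Schweizer. Perturbation theory for Markov chains via Wasserstein
distance. \emph{Bernoulli}, 24, 2018. arXiv:1503.04123.

\end{thebibliography}

\newpage
\appendix
\begin{center}\Large\bf Appendix\end{center}

The Appendix has two parts.
\begin{itemize}
\item Appendix~\ref{app:upper} proves the upper bounds of Section~\ref{sec:main}.
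\item Appendix~\ref{app:lower} proves the lower bound of Section~\ref{sec:lower}.
\end{itemize}

\section{Proofs of the Results in Section~\ref{sec:main}}\label{app:upper}

\subsection{Notations}

The positive constants $C,c$ may change from line to line. They depend on the
structural parameters and on the exponents in use. In Section~\ref{app:proof} they
may also depend on the norm of the initial point. We write $\norm\cdot_m$ for the
norm of $L^m(\Prob)$.

Put $U:=\beta(\widehat F(\cdot,X_n)-\widehat F(0,X_n))$, and define $\hat U$
likewise from $\widehat X_n$. Conditions~\ref{H2} and~\ref{H3} give
\begin{equation}\label{eq:U}
\norm{\nabla U(\theta)-\nabla U(\theta')}\le K\norm{\theta-\theta'},\qquad
\inner{\theta,\nabla U(\theta)}\ge\lambda\norm\theta^2-B,
\end{equation}
with $K=\beta K_1$, $\lambda=\beta(\lambda_1-\lambda_2\lambda_4)>0$ and
$B=\beta(\lambda_3+\lambda_2\lambda_5)$. These inequalities force $K>0$, and they
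hold for $\hat U$ too.

The drift of \eqref{eq:sde} is Lipschitz with constant $K':=1+\gamma+K$, and the
noise is additive. The equation can therefore be solved path by path, forwards and
backwards in time. The solution map over a time interval of length $t$ and its
inverse are both $e^{K't}$-Lipschitz.

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:proof}

We use a moment bound (Lemma~\ref{lem:moment}) and exponential ergodicity
(Lemma~\ref{lem:mixing}), both proved in Section~\ref{app:lemmas}. The latter gives
existence and uniqueness of $\mu$ and $\hat\mu$.

Let $Z_0=\hat Z_0=z$ and $\delta:=\delta_q$, and let $h$ be $1$-Lipschitz with
$|h|\le V^p$. It suffices to prove that
\begin{equation}\label{eq:goal}
\sup_{t\ge0}|\E h(\hat Z_t)-\E h(Z_t)|\le C\delta^\kappa ,
\end{equation}
since we can then take $z=0$ and let $t\to\infty$. By Lemma~\ref{lem:moment} we may
assume that $\delta\le1$ and, after truncation, that $h$ is bounded.

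\medskip\noindent
\emph{Step 1: steering.} Let $m\ge1$ satisfy $mq<\alpha$; its value is fixed in
Step~3. Use \eqref{eq:split} with $\Lambda=2mK/\gamma$ and with $\varphi$ uniform on
a small ball centered at the origin. Define a process $Y=(\theta^Y,v^Y)$ as follows.
It starts at $z$ and solves \eqref{eq:sde} for $X_n$, with the same noise as
$\hat Z$, except that at each $\tau_j$ its velocity jumps by $\xi_j+u_{\tau_j-}$
instead of $\xi_j$. Here
\[
g_t:=\hat\theta_t-\theta^Y_t,\qquad u_t:=\hat v_t-v^Y_t+\gamma g_t .
\]
Then $g$ is continuous and $u_{\tau_j}=0$. Between the times $\tau_j$ the noise
cancels, and
\[
\dot g=-\gamma g+u,\qquad \dot u=\nabla U(\theta^Y)-\nabla\hat U(\hat\theta).
\]
Consequently,
\[
\norm{g_t}\le\int_0^te^{-\gamma(t-s)}\norm{u_s}\,ds,\qquad
\norm{u_t}\le\int_0^t\mathbf 1_{\{\text{no }\tau_j\text{ in }(s,t]\}}
\bigl(K\norm{g_s}+\beta\delta V(\hat Z_s)^q\bigr)\,ds .
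\]
Lemma~\ref{lem:moment} gives $\sup_s\norm{V(\hat Z_s)^q}_m\le C$. By Gr\"onwall's
inequality, $\bar u_t:=\sup_{s\le t}\norm{u_s}_m$ is therefore finite. The first
bound gives $\norm{g_s}_m\le\bar u_t/\gamma$ for $s\le t$. The indicator in the
second is independent of the past up to time $s$, and its $L^m$ norm is
$e^{-\Lambda(t-s)/m}$. By Minkowski's inequality,
\[
\bar u_t\le\frac m\Lambda\Bigl(\frac K\gamma\bar u_t+C\delta\Bigr)
\le\frac12\bar u_t+C\delta .
\]
Hence $\Delta_t:=\norm{u_t}+\norm{Y_t-\hat Z_t}$ satisfies
\begin{equation}\label{eq:close}
\sup_{t\ge0}\norm{\Delta_t}_m\le C\delta .
\end{equation}
In particular, $|\E h(\hat Z_t)-\E h(Y_t)|\le C\delta$. It remains to compare $Y$
with $Z$.

\medskip\noindent
\emph{Step 2: removing the impulses one at a time.} Let $Y^{j}$ be the process that
receives only the first $j$ extra impulses. Then $Y^0=Z$, and $Y^j=Y$ on
$[0,\tau_{j+1})$. For $y\in\R^{2d}$ and $u\in\R^d$, set
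\[
J_t(y,u):=\int\bigl[P_th\bigl(y+(0,\xi+u)\bigr)-P_th\bigl(y+(0,\xi)\bigr)\bigr]
\varphi(\xi)\,d\xi .
\]
The processes $Y^j$ and $Y^{j-1}$ agree before $\tau_j$, and both solve
\eqref{eq:sde} after it. Also, $\xi_j$ is independent of
$(\tau_j,Y_{\tau_j-},u_{\tau_j-})$. The strong Markov property of the noise gives
\[
\E h(Y^j_t)-\E h(Y^{j-1}_t)
=\E\bigl[\mathbf 1_{\{\tau_j\le t\}}J_{t-\tau_j}(Y_{\tau_j-},u_{\tau_j-})\bigr].
\]
We sum over $j$, which is allowed because $h$ is bounded. The compensation formula
for the Poisson process yields
\begin{equation}\label{eq:telescope}
\E h(Y_t)-\E h(Z_t)=\Lambda\int_0^t\E J_{t-s}(Y_s,u_s)\,ds .
\end{equation}

\medskip\noindent
\emph{Step 3: the effect of one impulse.} We have two bounds:
\[
|J_t(y,u)|\le e^{K't}\norm u,\qquad
|J_t(y,u)|\le Ce^{-c_pt}(1\wedge\norm u)\bigl(V(y)+\norm u\bigr)^p .
\]
The first holds because $P_th$ is $e^{K't}$-Lipschitz. For the second, write
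\[
J_t(y,u)=\int\bigl[P_th\bigl(y+(0,\xi)\bigr)-\mu(h)\bigr]
\bigl[\varphi(\xi-u)-\varphi(\xi)\bigr]d\xi .
\]
Now apply Lemma~\ref{lem:mixing}, noting that $\varphi$ has bounded support and
$\int|\varphi(\xi-u)-\varphi(\xi)|\,d\xi\le C(1\wedge\norm u)$. The rate $c_p$ is
the one in that lemma, and it does not depend on $m$.

Choose $\eta\in(0,\kappa)$ with $\eta K'<(1-\eta)c_p$, and put $p':=(1-\eta)p$. Take
the geometric mean of the two bounds with weights $\eta$ and $1-\eta$. Since
$V(Y_s)+\norm{u_s}\le V(\hat Z_s)+\Delta_s$, we get
\[
|J_t(Y_s,u_s)|
\le Ce^{-ct}(\Delta_s\wedge\Delta_s^{\eta})\bigl(V(\hat Z_s)+\Delta_s\bigr)^{p'}
\le Ce^{-ct}\bigl(\Delta_s^\kappa V(\hat Z_s)^{p'}+\Delta_s\bigr).
\]
The last step uses $\eta\le\kappa\le1$ and $\eta+p'\le1$.

Finally, let $k:=\max\{1,p'+\kappa q\}$, so that $k<\alpha$, and fix $m:=k/q$. Then
$\kappa/m+p'/k\le1$. H\"older's inequality, \eqref{eq:close} and
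Lemma~\ref{lem:moment} give
\[
\E|J_t(Y_s,u_s)|
\le Ce^{-ct}\bigl(\norm{\Delta_s}_m^\kappa\,\norm{V(\hat Z_s)}_k^{p'}
+\norm{\Delta_s}_m\bigr)\le Ce^{-ct}\delta^\kappa .
\]
Inserting this into \eqref{eq:telescope} proves \eqref{eq:goal}. \qed

\subsection{Technical Lemmas}\label{app:lemmas}

Both lemmas use only \eqref{eq:U}, so they apply to $\hat Z$ as well.

\begin{lemma}\label{lem:moment}
If $k\in[1,\alpha)$ and $Z_0=z$, then $\norm{V(Z_t)}_k\le Ce^{-ct}V(z)+C$ for all
$t\ge0$.
\end{lemma}

\begin{proof}
Applying \eqref{eq:U} at the unit vector opposite to $\nabla U(0)$ shows that
$\norm{\nabla U(0)}\le K+B$. Also, $U$ increases along rays outside the ball of
radius $\sqrt{B/\lambda}$. Hence $-C\le U(\theta)\le C(1+\norm\theta^2)$. For a
suitable constant $C_0$, the function
\[
H(\theta,w):=C_0+U(\theta)+\tfrac14\norm w^2+\tfrac14\norm{w+\gamma\theta}^2
\]
thus satisfies $cV^2\le H\le CV^2$ and $\norm{\nabla H}\le CV$.

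Let $Q_t:=\zeta\int_0^te^{-\gamma(t-s)}dL_s$. It has the law of
$\zeta(\int_0^te^{-\alpha\gamma s}ds)^{1/\alpha}L_1$, so $\sup_t\norm{Q_t}_k\le C$.
With $w:=v-Q$, equation \eqref{eq:sde} becomes $\dot\theta=w+Q$,
$\dot w=-\gamma w-\nabla U(\theta)$. Along each path, $H_t:=H(\theta_t,w_t)$
satisfies
\[
\dot H=-\tfrac\gamma2\norm w^2-\tfrac\gamma2\inner{\theta,\nabla U(\theta)}
+\inner{\nabla_\theta H,Q}\le-2cH+C\sqrt H\,(1+\norm Q).
\]
Therefore
$\sqrt{H_t}\le e^{-ct}\sqrt{H_0}+C\int_0^te^{-c(t-s)}(1+\norm{Q_s})\,ds$. Take
$L^k$ norms and use $V(Z_t)\le C\sqrt{H_t}+\norm{Q_t}$.
\end{proof}

\begin{lemma}\label{lem:mixing}
The semigroup $P_t$ has a unique invariant probability measure $\mu$, and
$\mu(V^k)\le C$ for each $k\in(0,\alpha)$. For each $p\in(0,1]$ there is $c_p>0$,
depending only on $p$ and the structural parameters, such that
\[
|P_th-\mu(h)|\le Ce^{-c_pt}V^p
\]
for all $t\ge0$ and all measurable $h$ with $|h|\le V^p$.
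\end{lemma}

\begin{proof}
By Lemma~\ref{lem:moment} and Jensen's inequality, $P_tV^p\le CV^p$ for all $t$, and
$P_{t_*}V^p\le V^p/2+b$ for some constants $t_*\ge1$ and $b$. We verify the
minorization condition of Theorem~\ref{thm:harris} for $P_{t_*}$ and $W=V^p$.

Let $V(z)^p\le5b$ and $t_0:=1/(9K')$. Use \eqref{eq:split} with the standard
Gaussian density $\varphi$ and a small enough $\Lambda$. For a large enough constant
$M$, the event
\[
\sup_{t\le t_*}\norm{L'_t}\le M,\qquad \tau_1\le t_0,\qquad
2t_0\le\tau_2\le3t_0,\qquad \tau_3>t_*
\]
has probability at least $c$. Condition on $L'$ and $(\tau_j)$ in this event. Then
$Z_{t_*}=\Gamma(\xi_1,\xi_2)$ for a deterministic map $\Gamma$, and
$\norm{\Gamma(0,0)}\le C$ by Gr\"onwall's inequality.

Suppose that $\xi_1$ is changed by $\xi$. At a time $s\in[\tau_1,\tau_2)$, the
velocity then changes by $\xi$ plus an error of norm at most
$(e^{K'(s-\tau_1)}-1)\norm\xi\le\norm\xi/2$. So
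$\xi_1\mapsto\theta_{\tau_2}/(\tau_2-\tau_1)$ is the identity plus a
$\frac12$-Lipschitz map. By Banach's fixed point theorem, it is a bijection of
$\R^d$ with a $2$-Lipschitz inverse. Next, $v_{\tau_2}$ is $\xi_2$ plus a Lipschitz
function of $\xi_1$, and the solution map from $\tau_2$ to $t_*$ is bi-Lipschitz.
Hence $\Gamma$ is a bijection of $\R^{2d}$, and both $\Gamma$ and $\Gamma^{-1}$ are
$C$-Lipschitz.

If $A$ is a Borel subset of the unit ball, then $\Gamma^{-1}(A)$ lies in the
centered ball of radius $C$ and has Lebesgue measure at least $c\,\mathrm{Leb}(A)$.
The Gaussian density is bounded below on that ball. Thus
$P_{t_*}(z,A)\ge c\,\mathrm{Leb}(A)$, as required.

Theorem~\ref{thm:harris} now gives a unique invariant probability measure $\mu$ for
$P_{t_*}$, and the claimed decay at multiples of $t_*$. Each $\mu P_t$ is invariant
for $P_{t_*}$, so it equals $\mu$. The bound $P_tV^p\le CV^p$ extends the decay to
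all $t$. Lastly, Lemma~\ref{lem:moment} gives
$\mu(V^k\wedge N)=\lim_{t\to\infty}P_t(V^k\wedge N)(0)\le C$, and we let
$N\to\infty$.
\end{proof}

\subsection{Proofs of Corollaries~\ref{cor:stab} and~\ref{cor:gen}}

Condition~\ref{H2} gives $\delta_1\le2K_2\rho$, and its modification in
Corollary~\ref{cor:stab}(iii) gives $\delta_{\alpha-1}\le2K_2\rho$. The three parts
of Corollary~\ref{cor:stab} are Theorem~\ref{thm:main} with
\[
(p,q,\kappa)=(1,1,\alpha-1),\qquad(\alpha-1,1,1),\qquad(1,\alpha-1,1).
\]
For Corollary~\ref{cor:gen}, neighboring datasets satisfy $\rho\le D/n$, and in
case (b) also $\delta_{\alpha-1}\le2G/n$. Apply the three parts to
$h(\theta,v)=(\ell(\theta,x)-\ell(0,x))/L_\ell$. This bounds the uniform stability,
and hence the expected generalization error. \qed

\section{Proofs of the Results in Section~\ref{sec:lower}}\label{app:lower}

\subsection{Notations and the Loss Function}

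We may assume that $\gamma=3$, $\beta=1$ and $d=4$. Indeed, for $s=3/\gamma$ the
process $(\theta_{st},sv_{st})_{t\ge0}$ solves \eqref{eq:sde} with parameters
$(3,s^2\beta,s^{1+1/\alpha}\zeta)$, and the factor $s^2\beta$ can be absorbed into
$f$. Our test function will depend only on $\theta$. Our loss will satisfy
Condition~\ref{H3} with $\lambda_2=\dots=\lambda_5=0$, so all its positive multiples
are admissible for every $\gamma$ and $\beta$. If $d>4$, add the squares of the
remaining coordinates to $f$. The first four coordinates then solve the
four-dimensional equation.

Fix $\eps\in(0,1/40]$ with $\alpha-p+116\eps<\kappa$. Let $\chi:\R\to[0,1]$ be a
smooth even function that equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$.
Write $\theta=(a,b,y)$ with $a,b\in\R$ and $y=(y_1,y_2)\in\R^2$. Put
$\omega_j:=j\eps(3-j\eps)$ for $j=1,2$, and define
\begin{equation}\label{eq:loss}
f(\theta,x):=\frac{\omega_1}2a^2+\frac{\omega_2}2b^2+\norm y^2
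-3\norm y^2\,\chi\Bigl(\frac ba\Bigr)\chi\Bigl(\frac{\norm y}{\eps a}\Bigr)
-\eps\,x\,a\,y_1 .
\end{equation}
The cutoff term is taken to be $0$ when $a=0$.

The function $f(\cdot,x)$ is homogeneous of degree two. It is smooth away from the
origin, because the cutoff term vanishes near every nonzero point with $a=0$. Its
Hessian is therefore bounded, and Conditions~\ref{H1} and~\ref{H2} hold with
$K_2=\eps$. The cutoff term is at most $12\eps^2a^2$ in absolute value. Also,
$\eps|ay_1|\le(\eps^2a^2+\norm y^2)/2$ and $\omega_j\ge2\eps$. Hence
$f\ge\eps\norm\theta^2/2$ for $x\in[0,1]$. Euler's identity gives
$\inner{\theta,\nabla f}=2f\ge\eps\norm\theta^2$. So Condition~\ref{H3} holds with
$\lambda_1=\eps$ and $\lambda_2=\dots=\lambda_5=0$.

Since \eqref{eq:loss} is affine in $x$, the two empirical risks are $f(\cdot,0)$ and
$f(\cdot,1/n)$. The gradient of the cutoff term is Lipschitz and vanishes on
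$\{y=0\}$. Thus, at $x=1/n$,
\begin{equation}\label{eq:grad}
\partial_af=\omega_1a+O(\norm y),\qquad
\partial_bf=\omega_2b+O(\norm y),\qquad
\nabla_yf=O(\norm y+|a|/n).
\end{equation}
From here on $n$ is large. All constants, including those in $O(\cdot)$ and in the
two-sided bound $\asymp$, are deterministic and independent of $n$ and $t$. Define
$T$ and $r$ by
\[
n=e^{(1+2\eps)T},\qquad r=e^{(1+40\eps)T}.
\]
Note that $Te^T=o(r)$ and $r\le e^{2T}$.

\subsection{Proof of Theorem~\ref{thm:lower}}

\emph{Step 1: one large jump.} Let $\varphi$ be uniform on the ball of radius $r$
centered at $(re^{4\eps T},re^{6\eps T},0,0)$. On this ball the L\'evy density is at
least $c(re^{6\eps T})^{-4-\alpha}$. We may therefore use \eqref{eq:split} with
\[
\Lambda=c\,r^{-\alpha}e^{-36\eps T}.
\]
Let $\hat Z_0\sim\hat\mu$ be independent of the noise, and consider the event
\[
E:=\{\norm{\hat Z_0}\le T\}\cap\Bigl\{\sup_{t\le3T}\norm{L'_t}\le T\Bigr\}
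\cap\{\tau_1\le1,\ \tau_2>3T\}.
\]
The three events are independent. The probability of the first tends to $1$,
because $\hat\mu(V)\le C$ uniformly in $n$ by Lemma~\ref{lem:mixing}. By
self-similarity, the second fails with probability at most
\[
\Prob\Bigl(\sup_{t\le3}\norm{\zeta L_t}>T^{1-1/\alpha}\Bigr)+3T\Lambda
\longrightarrow0 .
\]
The third has probability $\Lambda e^{-3T\Lambda}$. Hence $\Prob(E)\ge\Lambda/2$.

Write $\hat\theta_t=(a_t,b_t,y_t)$. In Steps 2 and 3 we show that, for some
constants $c_1,C_1>0$,
\begin{equation}\label{eq:land}
y_{3T}\in S:=\{y\in\R^2:\ y_1\ge c_1r,\ |y_2|\le C_1Te^T\}\qquad\text{on }E .
\end{equation}
The argument is deterministic. On $E$ and up to time $3T$, the path
$\tilde v:=\hat v-L'$ jumps by $\xi_1$ at $\tau_1$ and otherwise satisfies
\begin{equation}\label{eq:ode}
\frac{d\hat\theta}{dt}=\tilde v+O(T),\qquad
\frac{d\tilde v}{dt}=-3\tilde v-\nabla f(\hat\theta,1/n)+O(T).
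\end{equation}
Let $\tilde v^y$ be the $y$-component of $\tilde v$, and let
$\sigma:=3T\wedge\inf\{t:\norm{y_t}\ge rT\}$.

\medskip\noindent
\emph{Step 2: the coordinates $a$ and $b$.} The linear equation
$\ddot g+3\dot g+\omega_jg=0$ is exponentially stable. Its response to a unit
velocity impulse at time $0$ is
\[
G_j(t)=\frac{e^{-j\eps t}-e^{-(3-j\eps)t}}{3-2j\eps}\,\mathbf 1_{\{t\ge0\}} .
\]
By \eqref{eq:grad}, \eqref{eq:ode} and variation of constants, for $t\le\sigma$,
\[
a_t=re^{4\eps T}G_1(t-\tau_1)+O(rT),\qquad
b_t=re^{6\eps T}G_2(t-\tau_1)+O(rT).
\]
In particular $|a_t|/n=O(r)$. The $y$-component of $\xi_1$ has norm at most $r$. So
\eqref{eq:grad} and Gr\"onwall's inequality give
$\norm{y_t}+\norm{\tilde v^y_t}=O(r)$ for $t\le2\wedge\sigma$. It follows that
$\sigma>2$.

For $t\in[2,\sigma]$ we have $G_j(t-\tau_1)\asymp e^{-j\eps t}$. Therefore
$a_t\asymp re^{\eps(4T-t)}\ge re^{\eps T}$, and
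\begin{equation}\label{eq:ab}
\frac{a_t}n\asymp re^{-T}e^{\eps(2T-t)},\qquad
\frac{\norm{y_t}}{a_t}=o(1),\qquad
ce^{\eps(2T-t)}-o(1)\le\frac{b_t}{a_t}\le Ce^{\eps(2T-t)}+o(1),
\end{equation}
where each $o(1)$ is $O(Te^{-\eps T})$. On $[2,\sigma]$ the second cutoff in
\eqref{eq:loss} thus equals $1$ near the trajectory. Moreover, there is a constant
$t_1$ such that $\chi_t:=\chi(b_t/a_t)$ equals $0$ for $t\le2T-t_1$ and equals $1$
for $t\ge2T+t_1$.

\medskip\noindent
\emph{Step 3: the coordinate $y$.} On $[2,\sigma]$ we now have
$\nabla_yf=(2-6\chi_t)y-(\eps a_t/n,\,0)$. Put $w:=\tilde v^y+2y$. For $i=1,2$,
equation \eqref{eq:ode} becomes
\begin{equation}\label{eq:y}
\frac d{dt}\begin{pmatrix}y_i\\w_i\end{pmatrix}
=\begin{pmatrix}-2&1\\6\chi_t&-1\end{pmatrix}
\begin{pmatrix}y_i\\w_i\end{pmatrix}
+\mathbf 1_{\{i=1\}}\frac{\eps a_t}n\begin{pmatrix}0\\1\end{pmatrix}+O(T).
\end{equation}
Let $\Phi(t,s)$ be the propagator of the homogeneous system. Its entries are
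nonnegative, because the off-diagonal entries of the matrix in \eqref{eq:y} are.
That matrix is constant with eigenvalues $-1,-2$ before time $2T-t_1$, and constant
with eigenvalues $1,-4$ after time $2T+t_1$. The interval in between has bounded
length. Hence
\[
\norm{\Phi(t,s)}\le Ce^{|t-2T|-|s-2T|},\qquad 2\le s\le t\le\sigma .
\]
For $\eta\in\{0,\eps\}$ and $t\in[2,\sigma]$, it follows that
\[
\int_2^t\norm{\Phi(t,s)}\,e^{\eta(2T-s)}\,ds\le Ce^T .
\]
Indeed, the integrand is at most $Ce^{2\eta T}e^{-(t-s)}$ if $t\le2T$, and at most
$Ce^Te^{-(1-\eta)|s-2T|}$ if $t\ge2T$.

Solve \eqref{eq:y} from time $2$ by variation of constants. There are three
contributions:
\begin{itemize}
\item the initial value contributes $O(re^{|t-2T|-2T})$;
\item the $O(T)$ term contributes $O(Te^T)$;
\item the term $\eps a_t/n$, present only for $i=1$, contributes $O(r)$ by
\eqref{eq:ab}.
\end{itemize}
So $\norm{y_t}\le Cr<rT$ on $[2,\sigma]$, and by continuity $\sigma=3T$.

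At $t=3T$ the first two contributions are $O(Te^T)$, since $r\le e^{2T}$. This gives
the bound on $y_2$ in \eqref{eq:land}. By positivity and \eqref{eq:ab}, the third
contribution to $y_1$ is at least
\[
\int_{2T+t_1}^{2T+t_1+1}\Phi_{12}(3T,s)\,\frac{\eps a_s}n\,ds
=\int_{2T+t_1}^{2T+t_1+1}\frac{e^{3T-s}-e^{-4(3T-s)}}5\cdot\frac{\eps a_s}n\,ds
\ge cr .
\]
Since $Te^T=o(r)$, this proves \eqref{eq:land}.

\medskip\noindent
\emph{Step 4: the test function.} Let
$h(\theta,v):=\max\{0,\,e^{pT}-\operatorname{dist}(y,S)\}$. This function is
$1$-Lipschitz, and it vanishes unless
\begin{equation}\label{eq:support}
y_1\ge c_1r/2\qquad\text{and}\qquad|y_2|\le(C_1+1)Te^T .
\end{equation}
Since $c_1r/2\ge e^T$, we have $0\le h\le V^p$. By stationarity and
\eqref{eq:land},
\[
\hat\mu(h)=\E h(\hat Z_{3T})\ge e^{pT}\,\Prob(E)\ge e^{pT}\Lambda/2 .
\]

The loss $f(\cdot,0)$ and the law of the noise are invariant under rotations of the
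$y$-plane. By uniqueness of $\mu$, so is the law of $y$ under $\mu$. The set
\eqref{eq:support} lies in a sector of angle $O(Te^T/r)=O(Te^{-40\eps T})$, outside
the disc of radius $c_1r/2$. Markov's inequality and the bound
$\mu(V^{\alpha-\eps})\le C$ give
\[
\mu(h)\le Ce^{pT}\,Te^{-40\eps T}\,r^{-\alpha+\eps}
\le CTe^{-2\eps T}\,e^{pT}\Lambda=o(e^{pT}\Lambda),
\]
where we used $r^\eps\le e^{2\eps T}$. Since $e^T\le n$ and $\alpha<2$, we conclude
that, for large $n$,
\[
\dd_p(\mu,\hat\mu)\ge\tfrac14e^{pT}\Lambda
=c\,e^{-(\alpha-p+(40\alpha+36)\eps)T}
\ge c\,n^{-(\alpha-p+116\eps)}\ge n^{-\kappa}.
\]
This proves Theorem~\ref{thm:lower}. \qed

\end{document}
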